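# Sharp Regret Guarantees for Auctions with Arbitrary Equity Constraints on Group Allocations

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a seller who auctions several items to bidders with additive private values and knows only upper bounds on these values. The allocation must satisfy an ex-post equity constraint, which may be any compact set of admissible group totals. The seller minimizes worst-case regret over dominant-strategy, individually rational mechanisms. Let $\overline W$ be the largest revenue attainable in hindsight, and let $n$ be the size of the smallest protected group. For indivisible items, we prove that the optimal regret lies between $\overline W/e$ and $e^{1/n}\overline W/e$. Neither constant can be improved, and an explicit mechanism meets the upper bound. For divisible items the upper bound persists, but the optimal regret can be as small as $(1+o(1))\overline W/\log N$, and no smaller. Here $N$ is the number of bidders, or the number of groups if there is one item. A second mechanism, which needs no information about the values, is within a factor $(1+o(1))\log\log N/\log\log\log N$ of optimal under every constraint. This factor is asymptotically exact for the mechanism, and lotteries over unweighted affine maximizers cannot improve it by more than a constant.

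## 1. Introduction

Public agencies often require that part of what they sell or procure go to designated groups, such as small businesses. These requirements tend to cover a whole portfolio of contracts, on which the same firms bid. They also involve several overlapping groups, and the contracts are often indivisible. An agency may have to meet all of them with little information about what the bidders are willing to pay.

Wang, Koçyiğit and Rujeerapaiboon (2025) introduced a distribution-free model of this problem with one item and two groups. At every bid profile, the minority group must receive at least $\gamma$ times as much as the majority group. They give a set-aside mechanism and bound its worst-case regret by a multiple of the optimum. For identical value supports, they find numerically that the multiple is at most $1.31$.

We ask what can be guaranteed under an arbitrary equity constraint, and which feature of the constraint determines its cost. Two difficulties arise. A portfolio constraint links the items, so they cannot simply be sold separately. Moreover, a seller who owes a group its share cannot threaten to withhold it, which undermines reserve prices.

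Our contributions are as follows. They all concern additive values with known upper bounds and constraints on group totals.

- We propose a mechanism that selects one random bidder in each protected group to take whatever the group must receive but does not buy. Its regret is at most $e^{-1+1/n}\overline W$ under every constraint. For indivisible items, it is within a factor $e^{1/n}$ of optimal, whatever the quotas, the supports and the numbers of items and groups.
- The constant $e^{-1+1/n}$ is best possible for every $n$. In the worst case over constraints, the cost of equity is thus determined by the number of bidders in the smallest protected group.
- For divisible items, we determine the smallest possible optimal regret, which is $(1+o(1))\overline W/\log N$.
- We propose a second mechanism, which runs an equitable Vickrey–Clarke–Groves (VCG) auction on a random sample of bidders. Its worst-case approximation factor over all constraints is $(1+o(1))\log\log N/\log\log\log N$. With a fixed sampling parameter, the factor is below $10$ for all $N\le 10^{50}$.

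These are approximation results. We do not identify the exactly optimal mechanism for a general constraint, or for the two-group model.

**Related Literature.** The closest work is Wang et al. (2025). In their model with identical supports, our factor $e^{1/n}$ is below $1.31$ once there are four minority bidders, and it tends to one uniformly in $\gamma$. Pai and Vohra (2012) and Fallah et al. (2024) impose equity in expectation under a known distribution. Athey et al. (2013) compare set-asides and subsidies empirically.

Without equity constraints, the value $\overline W/e$ and the log-uniform reserve price are due to Bergemann and Schlag (2008) for one buyer. Koçyiğit et al. (2024) and Zhang (2022) extend them to several bidders and items. Our Theorem 1 uses Zhang's worst-case distribution. Anunrojwong et al. (2023) and Anunrojwong (2026) treat i.i.d. values on a known interval and find a role for allocating unsold units by lottery.

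Several ingredients come from elsewhere. A random residual claimant is a classical device for balancing budgets (Green and Laffont 1979, Faltings 2005). We use one to absorb goods instead of money. VCG auctions with random reserves appear in Likhodedov and Sandholm (2005). Randomizing over the level of competition is in the spirit of Hartline and Roughgarden (2008). The proof of Theorem 3 uses the free-riding argument of Mailath and Postlewaite (1990) and Al-Najjar and Smorodinsky (2000). Our main tool for divisible items is a sequence of distributions, each of which is the distribution of the virtual values (Myerson 1981) of the next.

**Organization.** Section 2 presents the model and two lemmas. Sections 3 and 4 treat indivisible and divisible items, respectively. Section 5 evaluates the guarantees numerically. Proofs are in Appendix A.

**Notation.** Logarithms are natural, $x^\pm=\max\{\pm x,0\}$, and $H_k=\sum_{l=1}^k1/l$. We write $P_T(k)$ for the probability that a Poisson variable with mean $T$ is at least $k$. For a set $S$ of bidders, $v_S$ is the profile $v$ with all values outside $S$ set to zero. Ties are broken lexicographically.

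## 2. Problem Formulation

A seller offers $J$ items to $I$ bidders, who are partitioned into groups $\mathcal I_1,\dots,\mathcal I_G$. Bidder $i$ has a private value vector $v_i\in\mathcal V_i=\prod_j[0,\overline v_{ij}]$ and values a vector of shares $q_i$ at $v_i\cdot q_i$. The seller knows only $\mathcal V=\prod_i\mathcal V_i$.

An allocation $q\in\mathbb R_+^{I\times J}$ has group totals $z_{gj}(q)=\sum_{i\in\mathcal I_g}q_{ij}$. An *equity constraint* is a nonempty compact set
$$\mathcal Z\subseteq\Big\{z\in\mathbb R_+^{G\times J}:\ \sum_g z_{gj}\le1\ \ \forall j\Big\}.$$
The items are *indivisible* if $\mathcal Z\subseteq\{0,1\}^{G\times J}$.

Let $\mathcal Q$ be the set of allocations with $z(q)\in\mathcal Z$ in which each total $z_{gj}$ is held by a single bidder. A seller who knew $v$ could earn
$$W(v)=\max_{q\in\mathcal Q}\sum_i v_i\cdot q_i=\max_{z\in\mathcal Z}\sum_{g,j}z_{gj}\max_{i\in\mathcal I_g}v_{ij}.$$
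The function $W$ is non-decreasing and positively homogeneous. We set $\overline W=W(\overline v)$.

Let $\mathcal M$ be the set of bounded measurable mechanisms $(q,m)$, with $q\geq0$, that satisfy, for all $i$, $v\in\mathcal V$ and $w_i\in\mathcal V_i$,
$$v_i\cdot q_i(v)-m_i(v)\ge v_i\cdot q_i(w_i,v_{-i})-m_i(w_i,v_{-i}),\tag{IC}$$
$$v_i\cdot q_i(v)-m_i(v)\ge0,\tag{IR}$$
$$z(q(v))\in\operatorname{conv}\mathcal Z.\tag{Eq}$$
The regret of a mechanism at $v$ is $W(v)-\sum_im_i(v)$, and the seller solves
$$\operatorname{REG}^\star=\inf_{(q,m)\in\mathcal M}\ \sup_{v\in\mathcal V}\ \Big(W(v)-\sum_im_i(v)\Big).$$

The constraints defining $\mathcal M$ need only hold in expectation over the seller's randomization. Our mechanisms satisfy a stronger property. We call a mechanism *universally feasible* if it is a lottery over mechanisms that satisfy (IC) and (IR) and allocate in $\mathcal Q$.

A group $g$ is *unprotected* if setting any entry $z_{gj}$ of any $z\in\mathcal Z$ to zero gives another point of $\mathcal Z$. Otherwise it is *protected*. Let $n_g=|\mathcal I_g|$ for protected groups and $n_g=\infty$ for unprotected groups, and let $n=\min_gn_g$.

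**Remark 1.** The model of Wang et al. (2025) has $J=1$, $G=2$ and the constraint $z_1\ge\gamma z_2$. Only the minority group is protected, so $n$ is the number of minority bidders. Overlapping categories are covered by letting a group consist of the bidders who belong to exactly the same categories. □

As a benchmark with distributional information, define
$$\operatorname{REG}^{\rm ind}=\sup_{\mathbb F}\ \inf_{(q,m)\in\mathcal M}\ \mathbb E_{\mathbb F}\Big[W(\tilde v)-\sum_im_i(\tilde v)\Big]\ \le\ \operatorname{REG}^\star,$$
where $\mathbb F$ ranges over the distributions on $\mathcal V$ under which the bidders are independent. This is the largest expected regret of a seller who knows $\mathbb F$ and maximizes expected revenue.

### Preliminaries

The first lemma is Myerson's payment identity along a ray of values.

**Lemma 1.** *Let $(q,m)$ satisfy (IC). Fix $v_{-i}$, $w_i\in\mathcal V_i$ and a Lipschitz function $h:[0,1]\to[0,1]$. At the profile $(h(u)w_i,v_{-i})$, write $y(u)=w_i\cdot q_i$, $\mu(u)=m_i$ and $\pi(u)=h(u)y(u)-\mu(u)$. Then*
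$$\int_0^1\mu(u)\,du=\int_0^1\big(uh(u)\big)'\,y(u)\,du-\pi(1).$$

For $p\in(0,1]$, let $W_p(v)=\mathbb E[W(v_S)]$, where $S$ contains each bidder independently with probability $p$. Define
$$h_0(u)=\mathbb I_{\{u\le p\}},\qquad h_k(u)=\frac1u\int_0^uh_{k-1}(s)\,ds,\qquad h_k(0)=1.$$
Given independent uniform variables $U_i$ on $[0,1]$, let
$$\omega_k(v)=\mathbb E\big[W\big(h_k(U_1)v_1,\dots,h_k(U_I)v_I\big)\big].$$

**Lemma 2 (Iterated Virtual Values).** *For all $v\in\mathcal V$, $p=e^{-T}\in(0,1)$ and integers $k\ge1$,*

*(i) $\operatorname{REG}^{\rm ind}\ge\omega_k(v)-\omega_{k-1}(v)$;*

*(ii) $W(v)-W_p(v)\le k\operatorname{REG}^{\rm ind}+P_T(k)\,W(v)$.*

By part (ii), the regret can be small only if little welfare is lost when bidders drop out at random.

## 3. Worst-Case Regret Minimization with Indivisible Items

Theorems 1 and 2 below hold for every equity constraint. For indivisible items, they match up to the factor $e^{1/n}$.

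### 3.1. Lower Bound on the Optimal Regret

**Theorem 1 (Lower Bound).** *For every $q\in\mathcal Q$,*
$$\operatorname{REG}^\star\ge\operatorname{REG}^{\rm ind}\ge\frac1e\sum_{(i,j):\,q_{ij}=1}\overline v_{ij}.$$
*In particular, $\operatorname{REG}^{\rm ind}\ge\overline W/e$ if the items are indivisible.*

### 3.2. Proposed Mechanism and Its Regret

For $i\in\mathcal I_g$, let $\kappa_i=1-1/n_g$. The *residual-claimant mechanism* proceeds as follows.

1. In each protected group, select one bidder uniformly at random as the claimant. Let $A$ be the set of all bidders who are not claimants. Independently, draw $\theta$ uniformly from $[0,1]$.
2. Choose an allocation $q$ that attains
$$\Phi_\theta(v)=\max_{q\in\mathcal Q}\ \sum_{i\in A}\frac1{\kappa_i}\big(v_i-e^{-\kappa_i\theta}\overline v_i\big)\cdot q_i.\tag{1}$$
3. Charge the claimants nothing, and charge each $i\in A$
$$m_i=v_i\cdot q_i-\kappa_i\big(\Phi_\theta(v)-\Phi_\theta(0,v_{-i})\big).$$

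Bidder $i$ belongs to $A$ with probability $\kappa_i$, so (1) never divides by zero. The vector $e^{-\kappa_i\theta}\overline v_i$ lists her reserve prices. These prices can be enforced because anything she declines can go to her group's claimant without changing the group totals.

**Proposition 1.** *The residual-claimant mechanism is universally feasible, and every $i\in A$ pays at least $e^{-\kappa_i\theta}\,\overline v_i\cdot q_i$.*

**Theorem 2 (Upper Bound).** *At every $v\in\mathcal V$, the regret of the residual-claimant mechanism is at most*
$$W\big(e^{-\kappa_1}\overline v_1,\dots,e^{-\kappa_I}\overline v_I\big)\le e^{-1+1/n}\,\overline W.$$

### 3.3. Approximation Ratio and Asymptotic Optimality

Theorems 1 and 2 immediately give the following guarantee.

**Corollary 1 (Approximation Factor).** *For indivisible items and every equity constraint,*
$$\frac{\overline W}e\le\operatorname{REG}^{\rm ind}\le\operatorname{REG}^\star\le e^{1/n}\,\frac{\overline W}e,$$
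*and the regret of the residual-claimant mechanism is at most $e^{1/n}\operatorname{REG}^\star$.*

If no group is protected, all these inequalities are equalities. For $n=1$, the upper bound is the trivial bound $\overline W$. The next theorem shows that it cannot be improved for any finite $n$.

**Theorem 3 (Sharpness).** *Suppose there are $G\ge64$ groups of $n$ bidders and $G$ indivisible items. Let $\overline v_{ij}=1$ for all $i,j$, and require all groups to receive the same number of items. Then*
$$\operatorname{REG}^\star\ge\big(1-G^{-1/3}\big)^2\,e^{-1+1/n}\,\overline W.$$
*Hence the residual-claimant mechanism is asymptotically optimal for this constraint as $G\to\infty$.*

The same results sharpen the guarantee for one divisible item and two groups.

**Corollary 2.** *In the model of Remark 1, suppose that the largest majority bound is at most the largest minority bound. Then the residual-claimant mechanism is within a factor $e^{1/n}$ of optimal. With $\delta=\gamma/(1+\gamma)$, running it separately on a reserved share $\delta$ and an open share $1-\delta$ gives the factor $1+\delta(e^{1/n}-1)$.*

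**Remark 2 (Portfolio Quotas).** Suppose that the items are divisible and that $\mathcal Z$ is defined by $c$ linear inequalities in addition to the supply and sign constraints. A vertex of $\mathcal Z$ lies in a face of dimension at most $c$ of the product of the item simplices. All but $c$ items are therefore unsold or assigned whole. Theorem 1 gives $\operatorname{REG}^\star\ge(\overline W-c\max_{i,j}\overline v_{ij})/e$, so the factor $e^{1/n}$ persists asymptotically when $c\max_{i,j}\overline v_{ij}=o(\overline W)$. □

## 4. Worst-Case Regret Minimization with Divisible Items

We now seek a guarantee relative to $\operatorname{REG}^\star$ for every $\mathcal Z$. Let $N=G$ if there is one item or if bidders in the same group have the same bounds, and let $N=I$ otherwise. In either case, $\overline W$ is attained at a profile in which at most $N$ bidders have nonzero values. All $o(1)$ terms depend only on $N$ and vanish as $N\to\infty$.

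### 4.1. Lower Bound on the Optimal Regret

Define $\Lambda_N=2\big\lceil\log(4N)+\sqrt{3\log(4N)}\,\big\rceil$.

**Theorem 4 (Lower Bound).** *For every equity constraint,*
$$\operatorname{REG}^{\rm ind}\ge\frac{\overline W}{\Lambda_N}\qquad\text{and}\qquad\operatorname{REG}^{\rm ind}\ge(1-o(1))\frac{\overline W}{\log N}.$$
*For every $N$, there is an instance with one item and $N$ groups in which $\overline W=1$ and $\operatorname{REG}^\star\le1/H_N$.*

The bound of Theorem 2 can thus exceed the optimal regret by a logarithmic factor. This calls for a different mechanism.

### 4.2. Proposed Mechanism and Its Regret

The *sampling mechanism* with parameter $p\in(0,1)$ proceeds as follows.

1. Draw $\tau\in[p,1]$ with density $\frac{p}{(1-p)\tau^2}$. Put each bidder in a set $S$ independently with probability $\tau$.
2. Choose $q\in\mathcal Q$ to maximize $\sum_{i\in S}v_i\cdot q_i$.
3. Charge each $i\in S$ the amount $v_i\cdot q_i-W(v_S)+W(v_{S\setminus\{i\}})$, and charge the others nothing.

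This mechanism does not use the bounds $\overline v$. Like the first one, it requires at most $I+1$ linear optimizations over $\mathcal Z$.

**Proposition 2.** *The sampling mechanism is universally feasible. Its regret at $v$ is exactly*
$$\frac{W(v)-W_p(v)}{1-p}.$$

### 4.3. Approximation Ratio and Its Sharpness

**Theorem 5 (Approximation Factor).** *For every equity constraint and all value bounds, the regret of the sampling mechanism is at most $\lambda\operatorname{REG}^{\rm ind}\le\lambda\operatorname{REG}^\star$, where*
$$\lambda=\min_{k\in\{1,2,\dots\}}\ \frac{k+\Lambda_N\,P_{\log(1/p)}(k)}{1-p}.$$
*If $p=1/3$ and $N\le10^{50}$, then $\lambda<10$. If $N\geq16$ and $p=1/\log\log N$, then*
$$\lambda\le(1+o(1))\frac{\log\log N}{\log\log\log N}.$$

In particular, knowing that the bidders are independent, and knowing their distributions, lowers the worst-case regret by at most the factor $\lambda$.

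We next compare the sampling mechanism with a broad class of alternatives. An *unweighted affine maximizer* is specified by a set $S$ of bidders, a nonempty compact set $\mathcal R\subseteq\operatorname{conv}\mathcal Q$ and a continuous function $c$ on $\mathcal R$. It chooses an allocation attaining
$$\Phi(v)=\max_{q\in\mathcal R}\Big(\sum_{i\in S}v_i\cdot q_i-c(q)\Big).$$
It charges $v_i\cdot q_i-\Phi(v)+\Phi(0,v_{-i})$ to each $i\in S$ and nothing to the others. This class includes VCG auctions with bidder-specific reserves, additive subsidies and bundling.

**Proposition 3.** *In every instance, the worst-case regret of the sampling mechanism with $p=1/3$ is at most five times that of any lottery over unweighted affine maximizers.*

**Theorem 6 (Sharpness).** *For every $N\ge4$, there is an instance with one item and $N$ groups with the following properties, where $L=\log(1+H_N)$.*

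*(i) For every $p$, the worst-case regret of the sampling mechanism is at least*
$$\frac{L}{\log L+8}\operatorname{REG}^\star=(1-o(1))\frac{\log\log N}{\log\log\log N}\operatorname{REG}^\star.$$

*(ii) Every lottery over unweighted affine maximizers has worst-case regret at least one fifth of this bound.*

We leave open whether an efficiently computable mechanism outside this class achieves a constant factor for all constraints.

## 5. Numerical Illustration

The table evaluates the factors in Corollaries 1 and 2, rounded up.

| Size $n$ of the smallest protected group | 2 | 4 | 10 | 50 |
|---|---|---|---|---|
| Any constraint, indivisible items | 1.649 | 1.285 | 1.106 | 1.021 |
| One item, two groups, identical supports, 15% quota | 1.098 | 1.043 | 1.016 | 1.004 |

For divisible items and $p=1/3$, Theorem 5 gives factors below $6.7$ for $N=10$, below $7.7$ for $N=10^6$ and below $9.8$ for $N=10^{50}$.

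## Appendix

## A. Proofs

We use two standard facts. The first is the envelope argument: if $F\ge f$ and $F=f$ at an interior point where both are differentiable, then $F'=f'$ there. The second is Russo's formula. If $S$ contains each bidder independently with probability $\tau$, then every set function $F$ satisfies
$$\tau\frac{d}{d\tau}\mathbb E[F(S)]=\mathbb E\Big[\sum_{i\in S}\big(F(S)-F(S\setminus\{i\})\big)\Big].\tag{2}$$

**Proof of Lemma 1.** By (IC), $\pi(u')\ge\pi(u)+(h(u')-h(u))y(u)$ for all $u,u'$. As $y$ is bounded, $\pi$ is Lipschitz. The envelope argument gives $\pi'=h'y$ almost everywhere. Integration by parts yields $\int_0^1\pi\,du=\pi(1)-\int_0^1uh'y\,du$. Substituting this into $\int\mu=\int hy-\int\pi$ proves the claim. □

**Proof of Lemma 2.** We have $h_k(u)=\mathbb E[h_{k-1}(uU)]$ for a uniform variable $U$. Hence $h_k(u)$ is the probability that $u$ times a product of $k$ independent uniform variables is at most $p$. It follows that $h_k$ is non-increasing, takes values in $[0,1]$ and equals one on $[0,p]$. Also, $h_k(1)$ is the probability that a sum of $k$ independent standard exponential variables is at least $T$, so
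$$h_k(1)=1-P_T(k).$$
For $k\ge1$, the function $h_k$ is Lipschitz, and $(uh_k(u))'=h_{k-1}(u)$ almost everywhere.

Let $\tilde v_i=h_k(U_i)v_i$. These values are independent. For any mechanism in $\mathcal M$, Lemma 1, (IR) and (Eq) give
$$\mathbb E\Big[\sum_im_i(\tilde v)\Big]\le\mathbb E\Big[\sum_ih_{k-1}(U_i)\,v_i\cdot q_i(\tilde v)\Big]\le\omega_{k-1}(v).$$
Since $\mathbb E[W(\tilde v)]=\omega_k(v)$, part (i) follows.

Summing (i) over $1,\dots,k$ gives $k\operatorname{REG}^{\rm ind}\ge\omega_k(v)-\omega_0(v)$. We have $\omega_0(v)=W_p(v)$. Monotonicity and homogeneity give $\omega_k(v)\ge h_k(1)W(v)$, which proves (ii). □

**Proof of Theorem 1.** Let $w_{ij}=\overline v_{ij}$ if $q_{ij}=1$, and let $w_{ij}=0$ otherwise. No share exceeds one, so for every $\xi\in[0,1]^I$ the allocation $q$ attains
$$W(\xi_1w_1,\dots,\xi_Iw_I)=\sum_{i,j}\xi_iw_{ij}.$$
Take $p=1/e$. As $h_1(u)=\min\{1,p/u\}$, we have $\int_0^1(h_1-h_0)=p\log(1/p)=1/e$. Lemma 2(i) with $k=1$ gives the bound. For indivisible items, choose $q$ to attain $\overline W$. □

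**Proof of Proposition 1.** Fix $A$ and $\theta$. The allocation lies in $\mathcal Q$ by construction. The claimants' bids are ignored and they pay nothing, so (IC) and (IR) hold for them.

Suppose that $i\in A$ has value $v_i$ and that her report leads to the allocation $q'$. Her utility is $\kappa_i(F-\Phi_\theta(0,v_{-i}))$, where $F$ is the objective in (1) at $q'$ under her true value. A truthful report maximizes $F$. It gives nonnegative utility because $\Phi_\theta$ is non-decreasing.

For the payment bound, take away bidder $i$'s shares. Give them to her group's claimant if the group is protected, and leave them unsold otherwise. The resulting allocation lies in $\mathcal Q$, so
$$\Phi_\theta(0,v_{-i})\ge\Phi_\theta(v)-\kappa_i^{-1}\big(v_i-e^{-\kappa_i\theta}\overline v_i\big)\cdot q_i.$$
Rearranging gives $m_i\ge e^{-\kappa_i\theta}\overline v_i\cdot q_i$. □

**Proof of Theorem 2.** Fix $v$ and $A$, and let $q^\theta$ be the chosen allocation. The map $\theta\mapsto\Phi_\theta(v)$ is Lipschitz. By the envelope argument and Proposition 1, almost everywhere,
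$$\frac{d}{d\theta}\Phi_\theta(v)=\sum_{i\in A}e^{-\kappa_i\theta}\,\overline v_i\cdot q_i^\theta\le\sum_im_i.$$
As $v\le\overline v$, we have $\Phi_0(v)\le0$. The revenue averaged over $\theta$ is therefore at least $\Phi_1(v)$.

Let $q^\star\in\mathcal Q$ attain $W(v)$. It is feasible in (1) for every $A$, and bidder $i$ belongs to $A$ with probability $\kappa_i$. Hence
$$\mathbb E[\Phi_1(v)]\ge\sum_{i:\,\kappa_i>0}\big(v_i-e^{-\kappa_i}\overline v_i\big)\cdot q_i^\star\ge W(v)-\sum_ie^{-\kappa_i}\overline v_i\cdot q_i^\star.$$
The last step adds the terms with $\kappa_i=0$, which are nonpositive. The final sum is at most $W((e^{-\kappa_i}\overline v_i)_i)$, and this is at most $e^{-1+1/n}\overline W$ because $\kappa_i\ge1-1/n$. □

**Proof of Theorem 3.** Here $\overline W=G$. Let $r=e^{-1+1/n}$ and $\eta=G^{-1/3}\le1/4$, and fix a mechanism in $\mathcal M$. We use profiles in which each bidder $i$ assigns the same value $x_i$ to all items. Let $y_i(x)$ be her expected number of items. By (Eq), the sum $\sum_{i\in\mathcal I_g}y_i(x)$ has the same value $Y(x)\in[0,1]$ for every group $g$.

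Draw the groups' values independently as follows. With probability $\eta$, all values in group $g$ are zero; call this event $O_g$. Otherwise, one uniformly chosen member has value $\min\{1,r/U\}$, with $U$ uniform, and the others have value zero. Let $E_g$ be the event that some member has value one. Its probability is $(1-\eta)r\ge3/(4e)>\eta$. The expected benchmark is
$$\mathbb E[W]=G(1-\eta)\,r\,\big(1+\log(1/r)\big)=G(1-\eta)\,r\,(2-1/n).\tag{3}$$

To bound the revenue from group $g$, fix the other groups' values. Bidders with value zero pay at most zero by (IR). Let $y_i^s$ be the expected number of items of $i\in\mathcal I_g$ when she has value $s$ and the rest of her group has value zero. With value $r$, she can secure utility $ry_i^0$ by bidding zero. By Lemma 1, her expected payment when she is the chosen member is thus at most $ry_i^1-ry_i^0$.

Now average over $i$ and over the other groups' values. We have $y_i\le Y$ everywhere, and $\sum_{i\in\mathcal I_g}y_i^0$ is the value of $Y$ on $O_g$. Therefore
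$$\mathbb E\Big[\sum_{i\in\mathcal I_g}m_i\Big]\le(1-\eta)\,r\Big(\mathbb E[Y\mid E_g]-\frac1n\,\mathbb E[Y\mid O_g]\Big).\tag{4}$$

If $F_1,\dots,F_G$ are independent events of probability $\rho\in(0,1)$, their standardized indicators are orthonormal. Bessel's inequality gives
$$\frac{\rho}{1-\rho}\sum_g\big(\mathbb E[Y\mid F_g]-\mathbb E[Y]\big)^2\le\operatorname{Var}(Y)\le\frac14.$$
By Cauchy–Schwarz, $\sum_g|\mathbb E[Y\mid F_g]-\mathbb E[Y]|\le\frac12\sqrt{G/\rho}$. Apply this to $(E_g)$ and to $(O_g)$, and sum (4) over $g$. The expected revenue is at most
$$(1-\eta)\,r\big((1-1/n)G+\sqrt{G/\eta}\big).$$
Subtracting this from (3) leaves $(1-\eta)r(G-\sqrt{G/\eta})=(1-\eta)^2rG$. □

**Proof of Corollary 2.** Giving the whole item to the minority bidder with the largest bound attains $\overline W$. Theorem 1 then gives $\operatorname{REG}^\star\ge\overline W/e$, and the first claim follows from Theorem 2.

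For the second claim, run the mechanism on $\mathcal Z'=\{(\delta,0)\}$ and on $\mathcal Z''=\{z\ge0:z_1+z_2\le1-\delta\}$, and add the allocations and payments. The sum satisfies (IC), (IR) and (Eq), and the two benchmarks add up to $W$. No group is protected under $\mathcal Z''$. By Theorem 2, the regret is at most $(\delta e^{1/n}+1-\delta)\overline W/e$. □

**Proof of Theorem 4.** Let $v$ attain $\overline W$ with at most $N$ bidders having nonzero values. Then $W(v_S)=0$ unless $S$ contains one of them, so $W_p(v)\le pN\overline W$. Lemma 2(ii) yields
$$k\operatorname{REG}^{\rm ind}\ge\big(1-Ne^{-T}-P_T(k)\big)\overline W.$$
For $T=\log(4N)$ and $k=\Lambda_N/2$, Cantelli's inequality gives $P_T(k)\le1/4$. This proves the first bound.

For the second, let $\ell=\log N$, $T=\ell+\ell^{2/3}$ and $k=\lceil\ell+2\ell^{2/3}\rceil$. Then $Ne^{-T}\to0$, and Chebyshev's inequality gives $P_T(k)\le T/\ell^{4/3}\to0$.

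For the example, take $N$ groups of one bidder each, with values in $[0,1]$. Let $\varepsilon=1/H_N$, and let $\mathcal Z$ be the set $\Sigma$ of permutations of $(\varepsilon,\varepsilon/2,\dots,\varepsilon/N)$. With $C(t)=|\{i:v_i\ge t\}|$, the benchmark is
$$\beta(v)=\max_{\sigma\in\Sigma}v\cdot\sigma=\varepsilon\int_0^1H_{C(t)}\,dt,\tag{5}$$
so $\overline W=1$. The VCG mechanism is efficient and leaves bidder $i$ the utility $\beta(v)-\beta(0,v_{-i})$. Its regret is
$$\sum_i\big(\beta(v)-\beta(0,v_{-i})\big)=\varepsilon\int_0^{\max_iv_i}C(t)\big(H_{C(t)}-H_{C(t)-1}\big)\,dt\le\varepsilon.\tag{6}$$
This completes the proof. □

**Proof of Proposition 2.** For fixed $S$, the mechanism is a VCG mechanism that ignores the bids outside $S$. It is therefore universally feasible, as in Proposition 1. Its revenue is
$$W(v_S)-\sum_{i\in S}\big(W(v_S)-W(v_{S\setminus\{i\}})\big).$$
Write $w(\tau)=W_\tau(v)$. By (2), the expected revenue given $\tau$ is $w(\tau)-\tau w'(\tau)=-\tau^2(w(\tau)/\tau)'$. Averaging over $\tau$ gives
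$$\frac p{1-p}\Big(\frac{w(p)}p-w(1)\Big)=w(1)-\frac{w(1)-w(p)}{1-p}.$$
Since $w(1)=W(v)$, the claim follows. □

**Proof of Theorem 5.** Let $T=\log(1/p)$. By Proposition 2 and Lemma 2(ii), the regret is at most
$$\frac{k\operatorname{REG}^{\rm ind}+P_T(k)\overline W}{1-p}$$
for every $k$. Theorem 4 gives $\overline W\le\Lambda_N\operatorname{REG}^{\rm ind}$, which proves the general bound.

If $N\le10^{50}$, then $\Lambda_N\le272$. Since $P_{\log3}(5)<0.0055$, the choice $p=1/3$, $k=5$ gives $\lambda<9.75$.

Finally, let $\ell=\log\log N$ and $p=1/\ell$. Then $T=\log\ell$ and $\Lambda_N=O(e^\ell)$. Fix $\eta>0$ and let $k=\lceil(1+\eta)\ell/\log\ell\rceil$. We have
$$P_T(k)\le\frac{T^k}{k!}\le\Big(\frac{eT}k\Big)^k=e^{-(1+\eta-o(1))\ell}.$$
Thus $\Lambda_NP_T(k)\to0$ and $\lambda\le(1+\eta+o(1))\ell/\log\ell$. As $\eta$ is arbitrary, the claim follows. □

**Proof of Proposition 3.** Consider a lottery with worst-case regret $R$. Add a constant to each function $c$ so that $\Phi(0)=0$. Each $\Phi$ is then non-decreasing, with $0\le\Phi\le W$.

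Let $\Psi(v)$ and $a(v)$ be the expectations, over the lottery, of $\Phi(v)$ and of $\sum_{i\in S}v_i\cdot q_i$. The revenue is $a(v)-D(v)$, where
$$D(v)=\sum_i\big(\Psi(v)-\Psi(0,v_{-i})\big)\ge0.$$
Since $a\le W$ and $W-a+D\le R$, we have $D\le R$ and $a\ge W-R$ throughout $\mathcal V$.

Fix $p=e^{-T}\in(0,1)$. The envelope argument along the ray through $v$ gives $\Psi(v)-\Psi(pv)=\int_p^1a(sv)\,ds/s$. Hence
$$(1-p)W(v)-RT\le\Psi(v)-\Psi(pv)\le(1-p)W(v).\tag{7}$$

Let $S'$ contain each bidder independently with probability $p$. Integrating (2) over $\tau\in[p,1]$ and using $D\le R$ gives $\Psi(v)\le\mathbb E[\Psi(v_{S'})]+RT$. Monotonicity gives $\Psi(pv)\ge\Psi(pv_{S'})$. Applying (7) at $v$ and at $v_{S'}$, we obtain
$$(1-p)W(v)-RT\le\mathbb E\big[\Psi(v_{S'})-\Psi(pv_{S'})\big]+RT\le(1-p)W_p(v)+RT.$$
By Proposition 2, the regret of the sampling mechanism is at most $2RT/(1-p)^2$. For $p=1/3$, this equals $\frac92R\log3\le5R$. □

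**Proof of Theorem 6.** Take $N$ groups of one bidder each, with values in $[0,1]$. Let $\varepsilon$, $\Sigma$, $\beta$ and $C(t)$ be as in the proof of Theorem 4. Since $N\ge4$, we have $\varepsilon\le1/2$ and $L=\log(1+1/\varepsilon)\ge1$.

Define $b(x)=x-\varepsilon\log(1+x/\varepsilon)$ on $[0,1]$. Then $b(0)=0$ and $0\le b'\le1$. Let
$$\mathcal Z=\Big\{\frac xN+\Big(1-\frac1N\sum_ib(x_i)\Big)\sigma:\ x\in[0,1]^N,\ \sigma\in\Sigma\Big\}.$$
These shares add up to at most two. Halving all shares and payments gives a valid instance without changing any ratio, so we work with $\mathcal Z$ as written.

With $d_i=\beta(v)-v_i$, the benchmark is
$$W(v)=\beta(v)+\frac1N\sum_i\max_{x\in[0,1]}f_i(x),\qquad f_i(x)=v_ix-\beta(v)b(x)=\psi(x)-d_ix,\tag{8}$$
where $\psi(x)=\beta(v)\,\varepsilon\log(1+x/\varepsilon)$.

*Step 1 (The sampling mechanism has regret at least $\varepsilon L$).* Suppose that $s$ bidders have value one and the others have value zero. The maximum of $f_i$ is $1-\beta+\beta\varepsilon L$ for the former and zero for the latter. Thus $W\le1+(s/N)\varepsilon L$, with equality for $s=N$.

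At the all-ones profile, it follows that $W-W_p\ge(1-p)\varepsilon L$. By Proposition 2, the regret there is at least $\varepsilon L$ for every $p$. By Proposition 3, every lottery over unweighted affine maximizers has worst-case regret at least $\varepsilon L/5$. It remains to show that $\operatorname{REG}^\star\le\varepsilon(\log L+8)$.

*Step 2 (Few values exceed $\beta$).* Let $t\in[\beta,1]$ with $C(t)\ge1$. By (5) and the inequality $H_N-H_k\le\log(N/k)$,
$$\beta\ge t\varepsilon H_{C(t)}\ge t-\varepsilon\log\big(N/C(t)\big).$$
Hence $C(t)/N\le e^{-(t-\beta)/\varepsilon}$, which also holds if $C(t)=0$. Integrating over $t\ge\beta$ gives
$$\frac1N\sum_id_i^-\le\varepsilon.\tag{9}$$

*Step 3 (A truthful mechanism).* Let $\sigma\in\Sigma$ assign larger shares to higher bids. Define
$$x_i^0=\frac{\varepsilon}{\varepsilon+d_i^+},\qquad x_i=\frac{x_i^0}L,\qquad y=1-\frac1N\sum_kb(x_k),\qquad q_i=\frac{x_i}N+y\sigma_i.$$
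Then $q\in\mathcal Z$ and $y\in[0,1]$.

The function $\beta$ is non-decreasing and $\varepsilon$-Lipschitz in $v_i$. When $v_i$ rises, $x_i$ therefore rises by some $\Delta\ge0$, the other $x_k$ do not rise, and $\sigma_i$ does not fall. Since $b'\le1$, $y$ falls by at most $\Delta/N$. As $\sigma_i\le1$, the share $q_i$ does not fall.

The payments $m_i=v_iq_i-\int_0^{v_i}q_i(s,v_{-i})\,ds$ thus satisfy (IC) and (IR) (Myerson 1981). The regret is the sum of the bidders' utilities and the welfare loss.

*Step 4 (Utilities).* We have $\int_0^{v_i}\sigma_i(s,v_{-i})\,ds=\beta(v)-\beta(0,v_{-i})$. By (6), the terms $y\sigma_i$ contribute at most $\varepsilon$ to the total utility.

As a function of bidder $i$'s bid, $d_i$ starts at a value of at most one and decreases at rate at least $1-\varepsilon\ge1/2$. Therefore
$$\int_0^{v_i}x_i^0(s,v_{-i})\,ds\le2\int_{d_i}^1\frac{\varepsilon\,dt}{\varepsilon+t^+}\le2(\varepsilon L+d_i^-).$$
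By (9), the terms $x_i/N$ contribute at most $2\varepsilon(L+1)/L\le4\varepsilon$. The total utility is at most $5\varepsilon$.

*Step 5 (Welfare loss).* The mechanism's welfare is $\beta+\frac1N\sum_if_i(x_i)$. For every $x\in[0,1]$, concavity of $\psi$ gives
$$\psi(x)-\psi(x_i^0)\le\varepsilon x/x_i^0\le\varepsilon+d_i^+x.$$
Hence $\max_xf_i(x)\le\psi(x_i^0)+\varepsilon+d_i^-$.

On the other hand, $\psi(x_i)\ge\psi(x_i^0)-\varepsilon\log L$ and $d_ix_i\le\varepsilon$. Hence $f_i(x_i)\ge\psi(x_i^0)-\varepsilon\log L-\varepsilon$. By (8) and (9), the welfare loss is at most $\varepsilon(\log L+3)$.

Adding Steps 4 and 5 gives $\operatorname{REG}^\star\le\varepsilon(\log L+8)$. Since $L=(1+o(1))\log\log N$, both claims follow. □
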